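\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Violation Bounds for Robust MPC via Min-Max Differential Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the min-max differential inequality that Villanueva, Quirynen, Diehl, Chachuat and Houska proposed as a sufficient condition for robust forward invariance of convex tubes of input-affine systems. Imposed as in their theorem, for every direction and almost every time, the inequality is not sufficient. For a planar polynomial system it certifies a bounded tube, although every control lets the state diverge. Up to an arbitrarily small perturbation the inequality is instead necessary, even for convex hulls of nonconvex invariant tubes with compact, continuously varying cross-sections. For every system, we determine the exact worst-case rate at which the state leaves a certified tube in a bounded region over short horizons. Sufficiency is recovered for strictly convex cross-sections, including nondegenerate ellipsoids, but this repair is fragile. Under a forward Euler discretization with step $h$ and radii of curvature at most $R\ge5$, the worst-case violation has exact order $Rh$ when $Rh$ is small. It does not vanish with $h$ when $R$ is unrestricted.
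\end{abstract}

\section{Introduction}

Tube-based model predictive control (MPC) plans a set-valued trajectory in which some feedback law can hold the state for all disturbances~\cite{Langson}. Optimizing over such robust forward invariant tubes (RFITs) requires a test for invariance. The exact tests of differential game theory~\cite{KS,Cardaliaguet} involve all normals to the graph of the tube in time and space, which makes them awkward as constraints.

Differential inequalities are more convenient. Versions for boxes and polyhedra bound the velocity on each facet~\cite{Walter,Harwood}. A version for the support function of a general convex enclosure was given in~\cite{VHC} and extended to constrained reachability in~\cite{VFPCH}. Villanueva et al.~\cite{V} added a minimization over the control. Their Theorem~2 states that every convex tube whose support function is Lipschitz in time and satisfies this min-max inequality is an RFIT. They build an ellipsoidal MPC scheme on it and suggest that richer set representations give arbitrary precision. Polytopic tubes are treated in~\cite{Feng}. Related work expresses controlled invariance for linear systems through differentiable support functions~\cite{Legat}, or obtains convex hulls of reachable sets from extremal trajectories~\cite{Lew}.

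This paper determines how far the min-max inequality can be pushed beyond ellipsoids. Call a tube \emph{certified} if it meets the hypotheses of \cite[Theorem~2]{V} as printed, so that the inequality holds for each direction at almost every time. We prove the following.
\begin{enumerate}
\item[i)] A certified tube can start from a point and stay bounded although every control lets the state diverge (Theorem~\ref{thm:example}). The example satisfies the inequality at \emph{every} time and in \emph{every} direction if right derivatives are used.
\item[ii)] The convex hull of any continuous, compact-valued RFIT starting from a point is a uniform limit of certified tubes (Theorem~\ref{thm:hull}). For convex constraints, the inequality thus leads to a relaxation of robust MPC, where a restriction was intended.
\item[iii)] In a bounded convex region, the worst-case violation of a certified tube over a short horizon $T$ is $\Delta T+o(T)$. Here $\Delta$ is an explicit convexity defect of the Hamiltonian (Theorem~\ref{thm:rate}). In dimension at least two, with additive inputs and globally Lipschitz drift, \cite[Theorem~2]{V} therefore holds only for affine systems.
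\item[iv)] Strictly convex cross-sections restore sufficiency in continuous time (Proposition~\ref{prop:repair}). After a forward Euler discretization, however, the worst-case violation is proportional to the step size times the largest radius of curvature, as long as this product is small and the radius is at least~$5$ (Theorem~\ref{thm:euler}).
\end{enumerate}
The scope of the first three results depends on how the derivative is read. If one demands that, at almost every time, the two-sided derivative exist in all directions at once, then the inequality is sufficient for Hausdorff-Lipschitz tubes (Proposition~\ref{prop:repair}). The last result involves no derivative.

We know of no earlier counterexample to these inequalities, but the tools are classical. The gap between almost-everywhere and viscosity solutions of Hamilton--Jacobi equations is well known~\cite{CL}. So is the fact that Jensen's inequality closes one side of this gap for convex Hamiltonians~\cite{BCD}. Our upper bound is a quantitative form of that argument, combined with extremal aiming~\cite{KS}. The construction in ii) starts from a sup-convolution~\cite{BCD}, and iv) resembles the step-size condition of~\cite{CFL}. Counterexamples of a different kind, to level set theorems in reachability analysis, appear in~\cite{Hirsch}.

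Sect.~\ref{sec:problem} fixes the setting and Sect.~\ref{sec:examples} gives the counterexamples. The worst-case violation is determined in Sect.~\ref{sec:rate} for continuous time and in Sect.~\ref{sec:euler} for discretized tubes. Sect.~\ref{sec:case} returns to the case study of~\cite{V}, and Sect.~\ref{sec:conclusion} concludes.

\paragraph*{Notation and preliminaries}
The Euclidean inner product, norm and closed unit ball are $c\cdot x$, $|x|$ and $\mathbb B$. A nonempty compact set $Z\subset\mathbb R^n$ has support function and faces
\[
V[Z](c):=\max_{z\in Z}c\cdot z,\qquad F[Z](c):=\{z\in Z\mid c\cdot z=V[Z](c)\}.
\]
A convex $Z$ is \emph{strictly convex} if $F[Z](c)$ is a singleton for all $c\ne0$. For any convex $Z$, the gradient $\nabla V[Z](c)$ exists for almost every $c$ and is then the only point of the face~\cite{Schneider}. A \emph{tube} is a Hausdorff-continuous map from a time interval to the nonempty compact subsets of $\mathbb R^n$. The right derivative in time is $D^+$, and $D^-v(t):=\limsup_{h\downarrow0}(v(t)-v(t-h))/h$. Theorem numbers in~\cite{V} refer to the arXiv version.

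\section{Problem Formulation}\label{sec:problem}

As in~\cite{V}, the system is
\begin{equation}\label{eq:ode}
\dot x=g(x,u,w):=f(x,w)+G(x)u,\qquad u(t)\in U,\quad w(t)\in W,
\end{equation}
with state $x\in\mathbb R^n$ and measurable inputs. The following assumption holds throughout.

\begin{assumption}
The sets $U$ and $W$ are nonempty, compact and convex, and $U$ has an interior point. The function $f$ is continuous, and locally Lipschitz in $x$ uniformly in $w\in W$. The function $G$ is of class $C^1$.
\end{assumption}

A feedback law is any function $\mu(t,x)$ with values in $U$. Closed-loop solutions are taken in the sense of Krasovskii: $\mu(t,x)$ is replaced by the intersection, over all neighborhoods of $(t,x)$, of the closed convex hulls of the values of $\mu$. Such solutions always exist locally, and they include all Carath\'eodory solutions.

\begin{definition}
A tube $X$ on $[0,T]$ is an \emph{RFIT} if there is a feedback law under which, for all disturbances, every solution that is in $X$ at some time remains in $X$. The \emph{violation} of a tube $Y$ is
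\[
v(Y):=\inf_\mu\ \sup\ \dist(x(t),Y(t)),
\]
where the supremum is over all disturbances, all solutions with $x(0)\in Y(0)$, and all $t\le T$.
\end{definition}

Every RFIT has violation zero. Our lower bounds on $v$ are insensitive to the notion of feedback, because in each of them one constant disturbance defeats every control signal.

The Hamiltonian and the right-hand side of the min-max inequality are
\begin{align*}
H(\xi,c)&:=\max_{\omega\in W}c\cdot f(\xi,\omega)+\min_{\nu\in U}c\cdot G(\xi)\nu,\\
\mathcal H[Z](c)&:=\min_{\nu\in U}\ \max\{c\cdot g(\xi,\nu,\omega)\mid \xi\in F[Z](c),\ \omega\in W\}.
\end{align*}
The second is written $\min_\nu V[\Gamma_g(\nu,c,Z)](c)$ in~\cite{V}. We have $\mathcal H[Z](c)\ge H(\xi,c)$ for all $\xi\in F[Z](c)$, with equality if the face is a singleton.

\begin{definition}
A tube $Y$ with convex cross-sections is \emph{certified} if, for every $c\in\mathbb R^n$, the function $V[Y(\cdot)](c)$ is Lipschitz and
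\begin{equation}\label{eq:DI}
\dot V[Y(t)](c)\ \ge\ \mathcal H[Y(t)](c)\qquad\text{for almost every }t.
\end{equation}
\end{definition}

Theorem~2 of~\cite{V} asserts that certified tubes are RFITs. It is used there to replace the RFITs by the certified tubes in the problem
\begin{equation}\label{eq:mpc}
\inf_Y\int_0^T\ell(Y(t))\,\mathrm dt\quad\text{s.t.}\quad Y(0)=\{\hat x\},\quad Y(t)\subseteq F_x\ \text{ for all }t\in[0,T].
\end{equation}

Below, $\Omega$ is a nonempty, bounded, open and convex set. The constants $L,M>0$ are such that, on $\overline\Omega+\mathbb B$ and for all admissible inputs, $g$ is $L$-Lipschitz in $x$ and $|g|\le M$. On this set, $H$ is $L|c|$-Lipschitz in $\xi$ and $M$-Lipschitz in $c$. We abbreviate $\kappa(T):=(e^{LT}-1)/L$.

\section{Certified Tubes That Are Not Invariant}\label{sec:examples}

The mechanism is already visible without inputs, that is, with $G=0$ and $W=\{0\}$. Consider the oscillator
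\begin{equation}\label{eq:hopf}
\dot x=Jx+(1-|x|^2)x,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\end{equation}
and the square $Y(t)=e^{tJ}[-b,b]^2$, $b=1/\sqrt2$, inscribed in its limit cycle. The vertices are trajectories. Hence $D^+V[Y(t)](c)$ is the largest value of $H(\cdot,c)$ at a vertex of $F[Y(t)](c)$. On the edge of $Y(0)$ with normal $c=(0,1)$,
\[
H((s,b),c)=s+(\tfrac12-s^2)\,b
\]
is increasing in $s\in[-b,b]$, so its maximum is also attained at a vertex. By symmetry, $D^+V[Y(t)](c)=\mathcal H[Y(t)](c)$ for all $t$ and $c$, and $Y$ is certified.

Yet the midpoints of the edges move toward the unit circle and leave $Y$ at once. This contradicts \cite[Theorem~2]{V}. It also contradicts the enclosure theorem of~\cite{VHC}, in the form restated as \cite[Theorem~1]{V}. The next result shows that the effect on problem~\eqref{eq:mpc} can be arbitrarily large.

\begin{theorem}\label{thm:example}
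Consider the system
\[
\dot x_1=-x_1+w_1,\qquad \dot x_2=2-8x_1^2x_2+u+w_2,\qquad |u|\le1,\quad |w|\le\tfrac12 .
\]
There is a certified tube $Y$ on $[0,\infty)$ with $Y(0)=\{0\}$ and $Y(t)\subset[-2,2]^2$, which satisfies $D^+V[Y(t)](c)\ge\mathcal H[Y(t)](c)$ for all $t$ and $c$. However, if $x(0)=0$ and $w\equiv0$, then every control gives $x_2(t)\ge t$.
\end{theorem}

\begin{proof}
The last claim holds because $x_1\equiv0$ and $\dot x_2=2+u\ge1$.

For $t\le1/11$, let $Y(t)=11t\,[-1,1]^2$. Both components of $g(\xi,0,\omega)$ are bounded by $11$ on $[-1,1]^2$, so the inequality holds for $t<1/11$. For $t\ge1/11$, let $s(t)$ be the triangular wave with $s(1/11)=0$, amplitude $1/8$ and slopes $\pm3$, and set
\[
Y(t):=\{(y_1,\ y_2+s(t)y_1)\mid y\in[-1,1]^2\}.
\]
With $a:=c_1+sc_2$ we have $V[Y(t)](c)=|a|+|c_2|$, which is Lipschitz and piecewise linear in $t$. A point $\xi$ of the face satisfies $ay_1=|a|$ and $c_2y_2=|c_2|$. Since $|c|\le|a|+\frac98|c_2|$,
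\begin{align*}
c\cdot g(\xi,0,\omega)&=-|a|+2c_2-8y_1^2|c_2|+sc_2y_1(1-8y_1^2)+c\cdot\omega\\
&\le\bigl(2-8y_1^2+\tfrac18+y_1^2+\tfrac9{16}\bigr)|c_2|\ \le\ (3-7y_1^2)\,|c_2| .
\end{align*}
If $a\ne0$, then $y_1^2=1$, so $\mathcal H\le-4|c_2|$, while $D^+V\ge-3|c_2|$. If $a=0$, then $\mathcal H\le3|c_2|=D^+V$.
\end{proof}

With $F_x=[-2,2]^2$, problem~\eqref{eq:mpc} over certified tubes is thus feasible for every horizon, while no controller meets the constraint for $T>2$.

\begin{remark}
The proof in \cite[Appendix~A]{V} first treats smooth, positively curved tubes. Its Step~S2 then approximates a general tube and uses that $\mathcal H[Z](c)$ grows by at most a multiple of the Hausdorff distance when $Z$ is perturbed. This fails near flat faces. After smoothing, the middle of a face is exposed by directions that previously exposed only a vertex.
\end{remark}

\section{Characterization of the Worst-Case Violation}\label{sec:rate}

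The next theorem explains these examples. Inequality~\eqref{eq:DI} cannot distinguish an invariant tube from its convex hull.

\begin{theorem}\label{thm:hull}
Let $X$ be an RFIT on $[0,T]$, not necessarily convex. Let $\hat x\in\conv X(0)$ and $\varepsilon>0$. Then there is a certified tube $Y$ with $Y(0)=\{\hat x\}$ such that
\[
Y(t)\subseteq\conv X(t)+\varepsilon\mathbb B\ \text{ for }t\in[0,T],\qquad Y(t)\supseteq\conv X(t)\ \text{ for }t\in[\varepsilon,T].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hull}.
\end{proof}

If $X(0)=\{\hat x\}$, these tubes converge uniformly to $\conv X$ as $\varepsilon\to0$. This gives the following consequence for MPC.

\begin{corollary}
Let $F_x$ be convex, and let $\ell$ be Hausdorff-continuous with $\ell(Z)=\ell(\conv Z)$; for instance, $\ell(Z)$ may be the maximum over $Z$ of a convex stage cost. For every $\varepsilon>0$, the infimum of~\eqref{eq:mpc} over certified tubes, with $F_x$ replaced by $F_x+\varepsilon\mathbb B$, is at most the infimum of~\eqref{eq:mpc} over all RFITs.
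\end{corollary}

To quantify the resulting error, let $e(T)$ be the supremum of $v(Y)$ over all certified tubes on $[0,T]$ that start from a point and stay in $\Omega$. Define the \emph{convexity defect}
\begin{equation}\label{eq:defect}
\Delta:=\sup\Bigl\{H(\xi,c)-\sum_i\theta_iH(\xi_i,c)\Bigr\}\ \ge0 .
\end{equation}
The supremum is over all unit vectors $c$ and all finite convex combinations $\xi=\sum_i\theta_i\xi_i$ of points $\xi_i\in\Omega$ with $c\cdot\xi_i=c\cdot\xi$.

\begin{theorem}\label{thm:rate}
If $\Delta\kappa(T)<1$, then every certified tube in $\Omega$ on $[0,T]$ has $v(Y)\le\Delta\kappa(T)$. If $\Delta=0$, every such tube is an RFIT. The constant $\Delta$ is optimal for every system:
\[
\lim_{T\downarrow0}\frac{e(T)}{T}=\Delta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{corollary}\label{cor:affine}
All certified tubes of~\eqref{eq:ode} are RFITs if and only if, for each $c\ne0$, the function $H(\cdot,c)$ is convex on every hyperplane orthogonal to $c$. If $n\ge2$ and $g=f_0(x)+Gu+Bw$, with constant $G,B$ and globally Lipschitz $f_0$, this holds if and only if $f_0$ is affine.
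\end{corollary}

\begin{proof}
The first condition says that $\Delta=0$ for every $\Omega$, so Theorem~\ref{thm:rate} applies. In the additive case it clearly holds for affine $f_0$.

Conversely, applying it to $\pm c$ shows that $s\mapsto c\cdot f_0(x+sd)$ is affine whenever $d\perp c$. The slope does not depend on $x$, because $f_0$ is globally Lipschitz. Taking coordinate vectors $c=e_i$, $d=e_j$ and subtracting a linear map, we may assume that the $i$th component of $f_0$ is a function $\phi_i(x_i)$. Now take $c=e_i+e_j$ and $d=e_i-e_j$. It follows that $\phi_i(x_i+s)-\phi_i(x_i)$ does not depend on $x_i$. Being continuous, $\phi_i$ is affine.
\end{proof}

For the remaining systems, one must restrict the tubes or change the derivative.

\begin{proposition}\label{prop:repair}
Let $Y$ be a tube in $\Omega$ on $[0,T]$ with convex cross-sections.
\begin{enumerate}
\item[(a)] If $Y$ is certified and $Y(t)$ is strictly convex for almost every $t$, then $Y$ is an RFIT.
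\item[(b)] Let $Y$ be Lipschitz in the Hausdorff metric, and let $0\le\delta<1/\kappa(T)$. Suppose that, for all $t$ outside one null set and all unit vectors $c$,
\[
D^-V[Y(t)](c)\ge\mathcal H[Y(t)](c)-\delta .
\]
Then $v(Y)\le\delta\kappa(T)$. If $\delta=0$, then $Y$ is an RFIT.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
Part (a) justifies the use of~\eqref{eq:DI} for nondegenerate ellipsoids in \cite[Theorem~5]{V}. Part (b) covers the reading in which, at almost every time, a two-sided derivative is required in all directions. The order of quantifiers in \cite[Sect.~5]{V} allows that reading. It rejects some valid tubes, such as a square carried by the linear flow $\dot x=Jx$.
\end{remark}

\section{Discretized Tubes with Curved Cross-Sections}\label{sec:euler}

A numerical method must discretize~\eqref{eq:DI}. Consider the forward Euler scheme with step $h=T/N$, imposed exactly in all directions:
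\begin{equation}\label{eq:euler}
V[Y_{k+1}](c)\ge V[Y_k](c)+h\,\mathcal H[Y_k](c),\qquad c\in\mathbb R^n,\quad 0\le k<N .
\end{equation}
The associated tube is $Y((k+\theta)h):=(1-\theta)Y_k+\theta Y_{k+1}$ for $\theta\in[0,1]$. We call a compact convex set $Z$ \emph{$R$-convex} if $Z\subseteq\xi-Rc+R\mathbb B$ for all unit $c$ and all $\xi\in F[Z](c)$. Equivalently,
\begin{equation}\label{eq:Rconvex}
c\cdot(\xi-z)\ge\frac{|\xi-z|^2}{2R}\qquad\text{for all }z\in Z .
\end{equation}
Such sets are strictly convex. They include points, and smooth bodies whose principal radii of curvature are at most $R$~\cite{Schneider}.

\begin{theorem}\label{thm:euler}
\begin{enumerate}
\item[(a)] Let $2Lh\le1$, and let $Y_0,\dots,Y_N\subset\Omega$ be $R$-convex sets satisfying~\eqref{eq:euler}. Then
\[
v(Y)\le\bigl(\tfrac32RL^2+2LM\bigr)\,h\,\kappa(T),
\]
provided that the right-hand side is less than one.
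\item[(b)] Consider system~\eqref{eq:hopf} with $T=1$. For all $N\ge10$ and $R\ge5$, there are $R$-convex sets $Y_k\subseteq2\mathbb B$ satisfying~\eqref{eq:euler} such that
\[
v(Y)\ge\tfrac1{40}\min\{1,Rh\}.
\]
Here $Y_0$ is a point, and $Y_1,\dots,Y_N$ are smooth with positive curvature.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

To guarantee a small violation $\varepsilon$, this scheme therefore needs a number of steps of order $R/\varepsilon$, and this order suffices. At a fixed step size, admitting flatter cross-sections weakens the guarantee. Without a bound on $R$, no step size guarantees a violation below $1/40$, even for smooth and positively curved sets.

\section{Case Study}\label{sec:case}

The spring-mass-damper system of \cite[Sect.~6]{V} is
\[
\dot x_1=x_2+w_1,\qquad \dot x_2=-0.33\,x_1e^{-x_1}-1.1\,x_2+u+w_2 .
\]
For $c=(0,-1)$, the Hamiltonian on a horizontal line equals $0.33\,\xi_1e^{-\xi_1}$ plus a constant. Suppose that $\Omega$ contains a horizontal segment with $-a\le\xi_1\le a$. Comparing its midpoint with its ends gives
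\[
\Delta\ge0.33\,a\sinh a ,
\]
which exceeds $0.085$ for $a=1/2$. This bound does not depend on the sizes of $U$ and $W$. By Theorem~\ref{thm:rate}, the system has certified tubes that no controller can enforce, in every neighborhood of the origin.

This does not put the numerical results of~\cite{V} in question. They use ellipsoids, propagated by a differential equation for the shape matrix and not by~\eqref{eq:euler}.

\section{Conclusions}\label{sec:conclusion}

For general convex tubes, the min-max differential inequality as printed is essentially necessary for robust invariance, but it is not sufficient. Over short horizons its worst-case error grows exactly at the rate~\eqref{eq:defect}. The inequality remains valid for strictly convex cross-sections, or with left derivatives for Hausdorff-Lipschitz tubes. Under forward Euler discretization, the step size must shrink in inverse proportion to the largest radius of curvature that the set representation allows.

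\appendix

\section{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

There are three steps. In S1, we approximate $\conv X$ by a family of moving balls, each of which satisfies the inequality strictly wherever it is outermost. In S2, we keep finitely many balls and perturb them so that no direction stays normal to a flat face. In S3, we attach the initial point. We may assume $\varepsilon\le1$.

\paragraph*{S1}
Let $M_0>0$ bound $|g|$ on $X(T)+2\mathbb B$. Extend $X$ up to $T':=T+1/M_0$ by $X(t):=X(T)+M_0(t-T)\mathbb B$. No trajectory can leave this extension. Let $\mathcal X$ be the compact graph of the extended tube, and let $\Omega$ contain all its cross-sections. Fix $\rho>0$ with $4\rho e^{(L+1)T}\le\varepsilon$. For $\eta>0$ and $z=(s,x)\in\mathcal X$, set
\[
r_s(t):=\rho e^{(L+1)t}-\frac{(t-s)^2}{2\eta},\qquad \phi_z(t,c):=c\cdot x+|c|\,r_s(t),\qquad \Phi:=\max_{z\in\mathcal X}\phi_z .
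\]
From now on $t\in[0,T]$ and $|c|=1$. Let $z=(s,x)$ attain $\Phi(t,c)$. Comparison with the points of $X(t)$ gives
\[
\frac{(t-s)^2}{2\eta}\le V[X(s)](c)-V[X(t)](c).
\]
Hence $|t-s|=O(\sqrt\eta)$ uniformly. By uniform continuity, we can fix $\eta$ so small that always $s<T'$ and the right-hand side is at most $\rho/2$. Then $r_s(t)\ge\rho/2$ and
\begin{equation}\label{eq:sandwich}
\rho\le\Phi(t,c)-V[X(t)](c)\le\rho e^{(L+1)T}+\rho/2 .
\end{equation}

Take a constant disturbance that maximizes $c\cdot f(x,\cdot)$. Some trajectory $y$ with $y(s)=x$ stays in $X$ for a short time, and it satisfies $c\cdot(y(s+h)-x)\ge hH(x,c)-O(h^2)$. Since $z$ is a maximizer, comparison with $(s+h,y(s+h))$ as $h\downarrow0$ gives $H(x,c)+(t-s)/\eta\le0$. Therefore
\[
\partial_t\phi_z(t,c)\ge H(x,c)+(L+1)\rho e^{(L+1)t}\ge H(x+r_s(t)c,\,c)+\rho .
\]
By compactness, there is $\gamma\in(0,\rho/4]$ such that, for all $z=(s,x)\in\mathcal X$, the condition $\phi_z(t,c)\ge\Phi(t,c)-3\gamma$ implies
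\begin{equation}\label{eq:near}
r_s(t)>0\quad\text{and}\quad\partial_t\phi_z(t,c)>H(x+r_s(t)c,\,c)+\rho/2 .
\end{equation}

\paragraph*{S2}
Choose finitely many $z_j=(s_j,x_j)\in\mathcal X$ with $\max_j\phi_{z_j}\ge\Phi-\gamma$. For distinct small numbers $\sigma_j$, put
\[
p_j(t):=x_j+\sigma_j\,(t^2,t^3,\dots,t^{n+1}),\qquad \psi_j(t,c):=c\cdot p_j(t)+|c|\,r_{s_j}(t).
\]
We take the $\sigma_j$ so small that $|p_j-x_j|\le\gamma$ and $|\dot p_j|+L|p_j-x_j|\le\rho/2$ on $[0,T]$. If $j$ maximizes $\psi_j(t,c)$, then $\phi_{z_j}(t,c)\ge\Phi(t,c)-3\gamma$. So~\eqref{eq:near} yields
\begin{equation}\label{eq:active}
r_{s_j}(t)>0\quad\text{and}\quad\partial_t\psi_j(t,c)\ge H(p_j(t)+r_{s_j}(t)c,\,c).
\end{equation}
Let $Z(t)$ be the convex hull of those balls $p_j(t)+r_{s_j}(t)\mathbb B$ whose radius is positive. By~\eqref{eq:active}, $V[Z(t)](c)=\max_j\psi_j(t,c)$, which is Lipschitz in $t$.

Fix $c$. For $i\ne j$, the difference $r_{s_i}-r_{s_j}$ is affine in $t$. The coefficients of $t^2,\dots,t^{n+1}$ in the polynomial $\psi_i(\cdot,c)-\psi_j(\cdot,c)$ therefore form the nonzero vector $(\sigma_i-\sigma_j)c$. Thus the maximizing index $j$ is unique for all but finitely many $t$. When it is unique, $F[Z(t)](c)$ is the single point $p_j(t)+r_{s_j}(t)c$, and~\eqref{eq:active} is inequality~\eqref{eq:DI}. Hence $Z$ is certified. By~\eqref{eq:sandwich},
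\[
\conv X(t)+\tfrac\rho2\mathbb B\subseteq Z(t)\subseteq\conv X(t)+\tfrac\varepsilon2\mathbb B .
\]

\paragraph*{S3}
Choose $0<\tau\le\min\{\varepsilon,T,\rho/(4M)\}$ so small that
\[
\hat x+\tfrac\rho4\mathbb B\subseteq Z(\tau)\subseteq\conv X(t)+\varepsilon\mathbb B\qquad\text{for all }t\le\tau .
\]
Set $Y(t):=\hat x+(t/\tau)(Z(\tau)-\hat x)$ for $t\le\tau$, and $Y(t):=Z(t)$ afterwards. For $t<\tau$ we have $Y(t)\subseteq Z(\tau)$ and $\dot V[Y(t)](c)\ge\rho/(4\tau)\ge M$, so~\eqref{eq:DI} holds there too. \qed

\section{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:repair}}\label{app:rate}

Step S1 defines the feedback law and proves Proposition~\ref{prop:repair}(b). Step S2 proves the upper bound of Theorem~\ref{thm:rate} and Proposition~\ref{prop:repair}(a). Step S3 proves the lower bound. We write $V(t,c):=V[Y(t)](c)$.

\paragraph*{S1}
Let $P(t,x)$ be the point of $Y(t)$ nearest to $x$. This map is continuous. Choose
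\[
\mu(t,x)\in\argmin_{\nu\in U}\ (x-P(t,x))\cdot G(x)\nu .
\]
The set of minimizers is convex and has a closed graph, so it contains the Krasovskii regularization of $\mu$. Along a solution, put $p(t):=P(t,x(t))$, $\bar c(t):=x(t)-p(t)$ and $d:=|\bar c|$. As long as $d\le1$, we have almost everywhere
\begin{equation}\label{eq:aim}
\bar c\cdot\dot x\le H(x,\bar c)\le H(p,\bar c)+Ld^2 .
\end{equation}

Under the hypotheses of Proposition~\ref{prop:repair}(b), $d$ is Lipschitz. Let $d(t)>0$ and $c:=\bar c(t)/d(t)$. Then $d(s)\ge c\cdot x(s)-V(s,c)$ for all $s$, with equality at $s=t$. Taking left difference quotients gives, for almost every such $t$,
\[
\dot d\le c\cdot\dot x-D^-V(t,c)\le c\cdot\dot x-H(p,c)+\delta\le Ld+\delta .
\]
Starting from $d=0$ at any time, we obtain $d\le\delta\kappa(T)<1$. This proves (b).

\paragraph*{S2}
Now let $Y$ be certified. Inequality~\eqref{eq:DI} may fail in the direction $\bar c(t)$ for every $t$, so we average over nearby directions. The function
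\[
E(t,c):=c\cdot x(t)-V(t,c)-\tfrac12|c|^2
\]
is strongly concave in $c$, with maximum $d(t)^2/2$ at $\bar c(t)$. For $\beta\ge1$, let $I_\beta(t):=\int_{\mathbb R^n}e^{\beta E(t,c)}\,\mathrm dc$. Let $\langle\cdot\rangle$ denote the average over $c$ with density $e^{\beta E(t,c)}/I_\beta(t)$.

The gradient $\xi(t,c):=\nabla_cV(t,c)\in F[Y(t)](c)$ exists almost everywhere. By~\eqref{eq:DI} and Fubini's theorem, for almost every $c$ and almost every $t$,
\[
\partial_tE\le q(t,c):=c\cdot\dot x(t)-H(\xi(t,c),c),\qquad |q|\le2M|c| .
\]
Integrating the time derivative of $e^{\beta E}$ first in $t$ and then in $c$ gives
\[
I_\beta(b)-I_\beta(a)\le\beta\int_a^bI_\beta\,\langle q\rangle\,\mathrm dt\qquad\text{for all }a<b .
\]
The function $I_\beta$ is continuous and positive. Applying $\log y\le y-1$ on finer and finer partitions of $[a,b]$, we get
\begin{equation}\label{eq:log}
\beta^{-1}\log I_\beta(b)-\beta^{-1}\log I_\beta(a)\le\int_a^b\langle q\rangle\,\mathrm dt .
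\end{equation}

Fix $t$. Integration by parts in $c$ gives $\langle\nabla_cE\rangle=0$ and $\langle(c-\bar c)\cdot\nabla_cE\rangle=-n/\beta$. Here $\nabla_cE=x-\xi-c$, and strong concavity gives $(c-\bar c)\cdot\nabla_cE\le-|c-\bar c|^2$. Consequently,
\[
\langle|c-\bar c|^2\rangle\le n/\beta,\qquad \langle\xi\rangle=x-\langle c\rangle\to p\quad\text{as }\beta\to\infty .
\]
Since $\xi\in Y(t)$ and $c\cdot\xi=V(t,c)$, every weak limit $\pi$ of the distributions of $\xi$ is supported on $F[Y(t)](\bar c)$ and has barycenter $p$. By Carath\'eodory's theorem, the $\pi$-average of $(\xi,H(\xi,\bar c))$ is a finite convex combination of such pairs with $\xi$ in this face. Definition~\eqref{eq:defect} then gives
\begin{equation}\label{eq:jensen}
\int H(\xi,\bar c)\,\mathrm d\pi(\xi)\ge H(p,\bar c)-\Delta d .
\end{equation}
This is trivially true if $\bar c=0$. Together with~\eqref{eq:aim}, it yields $\limsup_{\beta\to\infty}\langle q\rangle\le Ld^2+\Delta d$ for almost every $t$.

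The averages $\langle q\rangle$ are uniformly bounded, and $\beta^{-1}\log I_\beta\to d^2/2$ by Laplace's principle. Fatou's lemma in~\eqref{eq:log} gives
\[
d(b)^2-d(a)^2\le2\int_a^b(Ld^2+\Delta d)\,\mathrm dt .
\]
Suppose $d(a)=0$. For $\epsilon>0$, the function $y(t):=(\epsilon^2+2\int_a^t(Ld^2+\Delta d))^{1/2}$ satisfies $d\le y$ and $\dot y\le Ly+\Delta$. Letting $\epsilon\to0$ shows $d(t)\le\Delta\kappa(t-a)$. This proves the upper bound, and invariance when $\Delta=0$.

If $Y(t)$ is strictly convex and $\bar c\ne0$, then $\pi$ is concentrated at $p$. So~\eqref{eq:jensen} holds with $0$ in place of $\Delta$, which proves Proposition~\ref{prop:repair}(a).

\paragraph*{S3}
By S2, $\limsup_{T\downarrow0}e(T)/T\le\Delta$. For the reverse bound we may assume $\Delta>0$. Let $0<\Delta'<\Delta$, and choose $c,\xi,\xi_i,\theta_i$ in~\eqref{eq:defect} with value greater than $\Delta'$. Among the weights that represent $\xi$, take an extreme minimizer of $\sum_i\theta_iH(\xi_i,c)$, and discard the points of weight zero. The remaining $\xi_i$ are affinely independent. Hence there is an affine function $A$ with
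\[
A(\xi_i)=H(\xi_i,c)\ \text{ for all }i,\qquad H(\xi,c)-A(\xi)>\Delta' .
\]

Let $\nu_i$ minimize $c\cdot G(\xi_i)\nu$ over $U$. Let $X_i(t)$ be the closure of the set reachable from $\xi_i$ with $u\equiv\nu_i$ and arbitrary disturbances. For small $T$, the tubes $X_i$ lie in the disjoint balls $\xi_i+MT\mathbb B$. Their union $X$ is an RFIT, with a feedback law equal to $\nu_i$ near the $i$th ball. Theorem~\ref{thm:hull}, with $\hat x=\xi$ and $\varepsilon=T^2$, provides a certified tube $Y$. It lies in $\Omega$ for small $T$.

Consider the affine function $\lambda(x):=c\cdot(x-\xi)-TA(x)$, whose gradient has norm $1+O(T)$. For $x\in X_i(T)$,
\[
c\cdot(x-\xi)=c\cdot(x-\xi_i)\le TH(\xi_i,c)+O(T^2),\qquad A(x)=H(\xi_i,c)+O(T).
\]
Thus $\lambda\le O(T^2)$ on $X(T)$, and hence on $Y(T)$.

Now start at $\xi$ with a constant disturbance that maximizes $c\cdot f(\xi,\cdot)$. Every control gives $c\cdot(x(T)-\xi)\ge TH(\xi,c)-O(T^2)$, so $\lambda(x(T))\ge\Delta'T-O(T^2)$. Therefore $\dist(x(T),Y(T))\ge\Delta'T-O(T^2)$, uniformly in the control. Since $\Delta'<\Delta$ was arbitrary, the limit follows. \qed

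\section{Proof of Theorem~\ref{thm:euler}}\label{app:euler}

Step S1 proves part (a). Step S2 constructs the sets for part (b), and S3 estimates their violation.

\paragraph*{S1}
Write $V_k:=V[Y_k]$. Fix $k$ and a unit vector $c$. Let $\xi$ and $\xi^+$ be the points of $F[Y_k](c)$ and $F[Y_{k+1}](c)$, and let
\[
q:=V_{k+1}(c)-V_k(c)-hH(\xi,c)\ge0
\]
be the slack in~\eqref{eq:euler}. Decompose $\xi-\xi^+=\alpha c+y$ with $y\perp c$. Then $\alpha=-q-hH(\xi,c)$, and $2Lh\le1$ gives
\begin{equation}\label{eq:normal}
L|\alpha|\le\frac q{2h}+LMh .
\end{equation}

If $y\ne0$, put $\sigma:=2Lh$ and $c':=c+\sigma y/|y|$, so that $|c'|\le1+\sigma^2/2\le2$. Let $\xi'$ be the point of $F[Y_k](c')$. By~\eqref{eq:euler} and~\eqref{eq:Rconvex},
\begin{align*}
V_{k+1}(c')&\ge c'\cdot\xi'+hH(\xi',c')\\
&\ge c'\cdot\xi+hH(\xi,c')+|c'|\Bigl(\frac{|\xi'-\xi|^2}{2R}-hL|\xi'-\xi|\Bigr)\\
&\ge c'\cdot\xi+hH(\xi,c)-hM\sigma-RL^2h^2 .
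\end{align*}
On the other hand, $Y_{k+1}\subseteq\xi^+-Rc+R\mathbb B$ gives $V_{k+1}(c')\le c'\cdot\xi^++R\sigma^2/2$. Since $c'\cdot(\xi-\xi^+)=\alpha+\sigma|y|$, the two bounds imply
\[
2Lh\,|y|\le q+3RL^2h^2+2LMh^2 .
\]
This also holds if $y=0$. Combining it with~\eqref{eq:normal}, we find
\[
L|\xi-\xi^+|\le q/h+\delta,\qquad\delta:=\bigl(\tfrac32RL^2+2LM\bigr)h .
\]

For $kh<t<(k+1)h$, the face $F[Y(t)](c)$ is a single point of the segment from $\xi$ to $\xi^+$. Hence
\[
\dot V[Y(t)](c)=H(\xi,c)+q/h\ge\mathcal H[Y(t)](c)-\delta ,
\]
and Proposition~\ref{prop:repair}(b) proves (a).

\paragraph*{S2}
Set $R':=\min\{R,N/2\}\ge5$, $\zeta:=R'h/6$ and $b:=\sqrt{1-\zeta}$. Then $R'h\le1/2$ and $5h/6\le\zeta\le1/12$. Define
\[
K:=2\mathbb B\cap\bigl((0,b-R')+R'\mathbb B\bigr),\qquad \hat x:=\bigl(0,\sqrt{1-2\zeta}\bigr),
\]
and let $Y_0:=\{\hat x\}$ and $Y_k:=e^{khJ}K$ for $k\ge1$. We have $b\mathbb B\subseteq K\subseteq\{x_2\le b\}$. The set $K$ is $R$-convex. Indeed, \eqref{eq:Rconvex} holds for each disc, and a unit normal at a corner is a nonnegative combination of the two disc normals with total weight at least one.

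For $k=0$, condition~\eqref{eq:euler} says that the Euler step from $\hat x$ lies in $Y_1$. This holds because its squared norm is
\[
(1-2\zeta)\bigl((1+2h\zeta)^2+h^2\bigr)\le1-2\zeta+5h\zeta+h^2<b^2 .
\]

For $k\ge1$, rotational symmetry reduces~\eqref{eq:euler} to the step from $K$ to $e^{hJ}K$. Let $|c|=1$, let $\xi$ be the point of $F[K](c)$, and let $c':=e^{-hJ}c$. Since $c'\cdot\xi\ge c\cdot\xi+h\,c\cdot J\xi-h^2|\xi|/2$, it suffices to show
\begin{equation}\label{eq:gap}
V[K](c')-c'\cdot\xi>\tfrac12h^2|\xi|+h(1-|\xi|^2)\,c\cdot\xi .
\end{equation}
If $|\xi|^2\ge2$, the left side is nonnegative and the right side is at most $h^2-hb<0$.

If $|\xi|^2<2$, then $\xi$ lies on the circle of radius $R'$, with normal $c$. The point $\xi+R'(c'-c)$ lies on the same circle and has norm less than $\sqrt2+1/2<2$, so it belongs to $K$. The left side of~\eqref{eq:gap} is therefore at least $R'(1-\cos h)\ge R'h^2/3$. Since $b\le c\cdot\xi\le|\xi|$, the right side is at most $h^2/\sqrt2+h\zeta$. This is less than $R'h^2/3$ because $R'\ge5$.

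\paragraph*{S3}
The trajectory from $\hat x$ is $e^{tJ}(0,r(t))$, where $z:=1-r^2$ satisfies $z(0)=2\zeta$ and $\dot z=-2r^2z\le-\frac53z$. Thus $z(1)<0.38\,\zeta$, and
\[
\dist(x(1),Y_N)\ge r(1)-b=\frac{\zeta-z(1)}{r(1)+b}>0.31\,\zeta>\tfrac1{40}\min\{1,Rh\}.
\]

Finally, we smooth $K$. Let $K_\epsilon$ be the Minkowski average of its rotations, with a smooth weight supported on angles below $\epsilon$. Replace $K$ by $(1-\epsilon)K_\epsilon+\epsilon b\mathbb B$. This body is smooth, has radii of curvature in $[\epsilon b,R]$, and lies between $b\mathbb B$ and $2\mathbb B$. As $\epsilon\to0$, its support function and support points converge uniformly on the unit circle to those of $K$. The strict inequality~\eqref{eq:gap} and the strict distance bound therefore persist for small $\epsilon$. \qed

\end{document}
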